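\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\rn}[2]{\lVert #2\rVert_{(#1)}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Id}{\mathbf I}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title[Approximating Every Subpopulation at Once]{Approximating Every Subpopulation at Once\\ with the Low-Leverage Decomposition}
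\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The low-leverage decomposition (LLD) of McCoy and Tropp replaces a data matrix by a matrix whose leverage scores are at most $\gamma^2$. This paper asks how close the result comes to the \emph{nearest} low-leverage matrix. We prove that the LLD is nearly optimal on every subset of the observations at once. On each subset, its squared error is at most $(1-2h/\gamma^2)^{-1}$ times that of the best approximation with leverage $h<\gamma^2/2$, whatever the other observations may be. For small $\gamma$, no decomposition can improve on this by more than the factor two in front of $h$. One consequence is a relative-error bound for robust PCA with any number of outliers. The LLD needs a margin between $h$ and $\gamma^2$: at $h=0.99\gamma^2$, it can lose a power of the sample size. A second semidefinite program produces a subspace that needs no margin, and it comes with a sharp pointwise guarantee that has no leverage hypothesis.
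\end{abstract}

\maketitle

\section{Introduction}

Principal component analysis (PCA) rests on an approximation theorem: the truncated singular value decomposition is the nearest matrix of a given rank. Convex methods for robust PCA are usually justified differently. One plants a low-rank matrix, adds a few outliers, and shows that the method recovers the planted subspace. Such theorems say little when the data are far from low rank or the outliers are numerous.

McCoy and Tropp~\cite{MT} found one property that holds for all data. They split a matrix $X$ by solving
\begin{equation}\label{eq:lld}
\text{minimize}\quad \norm{P}_*+\gamma\sum\nolimits_i\norm{c_i}_2
\qquad\text{subject to}\quad P+C=X,
\end{equation}
where $\norm{P}_*$ is the nuclear norm, $c_i$ is the $i$th row of $C$, and $\gamma>0$. The same program was introduced independently in~\cite{XCS} as \emph{outlier pursuit}. McCoy and Tropp proved that every leverage score of an optimal $P$ is at most $\gamma^2$, and they named the optimal pair a \emph{low-leverage decomposition} (LLD).

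The zero matrix also has low leverage, so a question remains. Is $P$ a \emph{good} low-leverage approximation of the data? We show that it is, in a strong sense, and we identify the limits of this statement. We describe the results here and prove them in Sections~\ref{sec:lld} and~\ref{sec:bal}.

\subsection{The Data Model}
The data form an arbitrary $n\times p$ matrix $X$ with rows $x_1,\dots,x_n$. A \emph{subpopulation} is a set $I$ of row indices, and $X_I$ is the corresponding submatrix. We make no assumption about the number or the position of the rows outside $I$.

The \emph{hat matrix} of a matrix $L$ is the orthoprojector onto its column space. Its diagonal entries are the leverage scores, and $\lev(L)$ denotes the largest one. A matrix with $m$ rows, rank $r$, and coherence $\mu$ has $\lev(L)=\mu r/m$. We measure errors with the norms
\[
\rn{q}{A}=\Bigl(\sum\nolimits_i\norm{a_i}_2^q\Bigr)^{1/q}.
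\]
The case $q=1$ is the sum of the row norms, and $q=2$ gives the Frobenius norm.

\subsection{One Approximation for Every Subpopulation}
In robust PCA, the error that matters is the error on the inliers, and we do not know which rows those are. We therefore ask for a single matrix $P$, with $\lev(P)\le\gamma^2$, such that
\begin{equation}\label{eq:goal}
\rn{q}{X_I-P_I}\le K\,\rn{q}{X_I-L}
\quad\text{for every $I$ and every $L$ with $\lev(L)\le h$.}
\end{equation}
The competitor $L$ is chosen with knowledge of $I$. In exchange, it obeys a stricter bound $h<\gamma^2$.

It is not obvious that such a $P$ exists. The low-leverage matrices do not form a convex set, and the nearest one to $X$ in Frobenius norm can violate~\eqref{eq:goal} for every finite $K$. Our main result, Theorem~\ref{thm:main}, shows that the LLD satisfies~\eqref{eq:goal} for all $q\in[1,2]$ at once when $h<\gamma^2/4$. For least squares, it gives
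\begin{equation}\label{eq:introls}
\fro{X_I-P_I}^2\le\frac{1}{1-2h/\gamma^2}\,\fro{X_I-L}^2
\qquad\text{whenever } 2h<\gamma^2.
\end{equation}
The constant does not depend on the dimensions, the rank, or the number of outliers. Notice that~\eqref{eq:lld} contains no least-squares term and no estimate of the noise level.

Two results limit possible improvements. First, as $\gamma\to0$, no method can achieve a constant below $(1-h/\gamma^2)^{-1}$ in~\eqref{eq:introls}, and no method achieves a dimension-free constant when $q>2$ (Proposition~\ref{prop:lower}). Second, $q=1$ is the only exponent $q\ge1$ for which the LLD has a dimension-free constant at every ratio $h/\gamma^2<1$ (Theorem~\ref{thm:margin}).

The approximation property passes to the robust components (Theorem~\ref{thm:pca}). Suppose that $k\ge1$ rows lie outside $I$ and that $L$ has rank $r$. Choose an integer $e>2kh$, and set $\gamma^2=e/k$. Then the projector $\Pi$ onto the top $r+e$ components of $P$ satisfies
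\begin{equation}\label{eq:intropca}
\fro{X_I(\Id-\Pi)}\le\Bigl(1+2\sqrt{\frac{kh}{e-2kh}}\,\Bigr)\fro{X_I-L}.
\end{equation}
In the worst case, every method needs $\lfloor kh\rfloor$ extra components. Classical PCA may need $k$.

\subsection{A Balanced Decomposition}
The example behind Theorem~\ref{thm:margin} uses residuals of very different lengths. This suggests a variant of the LLD that is insensitive to the lengths of the rows. The variant is again a semidefinite program, and it returns a subspace $U$ of dimension at most $d$. The distances to $U$ obey~\eqref{eq:introls} with $\gamma^2=(d+1)/n$ and without the factor two.

This subspace also competes with \emph{every} subspace $V$, one observation at a time. Theorem~\ref{thm:bal} gives
\begin{equation}\label{eq:intropoint}
\sum_{i:\,x_i\notin U}\Bigl[1-\frac{\dist^2(x_i,V)}{\dist^2(x_i,U)}\Bigr]_+\le\frac{n}{d+1}\,\dim V,
\end{equation}
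and the constant $n/(d+1)$ is the best possible.

\subsection{Road map}
Section~\ref{sec:lld} treats the LLD, and Section~\ref{sec:bal} treats the balanced decomposition. Section~\ref{sec:prev} compares the results with earlier work and lists what remains open. The Appendix contains the construction for Theorem~\ref{thm:margin}.

\subsection{Notation}
All matrices are real. We write $A^*$ for the transpose of $A$, and $a_i$ or $[A]_i$ for its $i$th row, viewed as a column vector. The symbol $\norm{A}$ denotes the spectral norm, and $A$ is a \emph{contraction} when $\norm{A}\le1$. The matrix $\Diag(A)$ is the diagonal part of $A$. For an orthoprojector $H$, we abbreviate $H_\perp=\Id-H$. Finally, $[t]_+=\max\{t,0\}$.

\section{The LLD as a Near-Best Approximation}\label{sec:lld}

We first express the two parts of the LLD as a right multiple and a left multiple of one matrix. The results then follow from the fact that both multipliers are positive semidefinite.

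\subsection{A Normal Form by Duality}
The next lemma restates the optimality conditions of~\cite[Sec.~3.1]{MT}.

\begin{lemma}[Normal form]\label{lem:normal}
A feasible pair $(P,C)$ solves~\eqref{eq:lld} if and only if
\[
P=QS\qquad\text{and}\qquad C=\Lambda Q,
\]
where $S\succcurlyeq0$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)\succcurlyeq0$, and where $Q$ has the following properties.
\begin{enumerate}[(i)]
\item It is a contraction, and it is an isometry on the range of $S$.
\item Its rows satisfy $\norm{q_i}_2\le\gamma$, with equality whenever $\lambda_i>0$.
\end{enumerate}
A matrix $Q$ that serves for one optimal pair serves for all of them.
\end{lemma}

\begin{proof}
Let $Q$ be a contraction whose rows have norm at most $\gamma$. Every feasible pair satisfies
\begin{equation}\label{eq:weak}
\norm{P}_*+\gamma\rn{1}{C}\ge\ip{Q,P}+\ip{Q,C}=\ip{Q,X}.
\end{equation}
The optimal value of~\eqref{eq:lld} is a norm of $X$, and these matrices $Q$ form the dual unit ball. Hence a pair is optimal if and only if~\eqref{eq:weak} is an equality for some $Q$. That $Q$ then gives equality for every optimal pair.

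Write the compact SVD $P=\sum_a\sigma_au_av_a^*$. Equality in~\eqref{eq:weak} means that $Qv_a=u_a$ for all $a$ and that $q_i=\gamma c_i/\norm{c_i}_2$ whenever $c_i\neq0$. The normal form follows with $S=\sum_a\sigma_av_av_a^*$ and $\lambda_i=\norm{c_i}_2/\gamma$. Conversely, the normal form gives $\norm{P}_*=\trace S=\ip{Q,P}$ and $\gamma\rn{1}{C}=\ip{Q,C}$.
\end{proof}

The leverage of the competitor enters through the following estimate.

\begin{lemma}\label{lem:hat}
Let $H$ be an orthoprojector with diagonal entries at most $h$, and let $Z$ be a contraction. For a matrix $\Delta$, define $t_i=\ip{[H\Delta]_i,z_i}$. Then $\norm{t}_q\le\sqrt h\,\rn{q}{\Delta}$ for $1\le q\le2$.
\end{lemma}

\begin{proof}
Let $q'\ge2$ be the conjugate exponent, and let $D=\diag(d)$ for a vector $d$. Row $j$ of $HDZ$ has squared norm at most $\sum_iH_{ji}^2d_i^2$. The symmetric matrix with entries $H_{ji}^2$ has row sums $H_{jj}\le h$, so its operator norm on $\ell_{q'/2}$ is at most $h$. Therefore $\rn{q'}{HDZ}\le\sqrt h\,\norm{d}_{q'}$. Since $\ip{d,t}=\ip{\Delta,HDZ}$, the claim follows from H\"older's inequality.
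\end{proof}

\subsection{The Approximation Theorem}

\begin{theorem}\label{thm:main}
Let $(P,C)$ solve~\eqref{eq:lld}. Let $I$ be any subpopulation, let $L$ be any $|I|\times p$ matrix with $\lev(L)\le h$, and set $\kappa=\sqrt h/\gamma$. Then
\begin{align}
\fro{X_I-P_I}^2&\le\frac{1}{1-2\kappa^2}\,\fro{X_I-L}^2
&&\text{if }\kappa^2<1/2;\label{eq:two}\\
\rn{1}{X_I-P_I}&\le\frac{1+\kappa}{1-\kappa}\,\rn{1}{X_I-L}
&&\text{if }\kappa<1;\label{eq:one}\\
\rn{q}{X_I-P_I}&\le\frac{1+2\kappa}{1-2\kappa}\,\rn{q}{X_I-L}
&&\text{if }\kappa<1/2\text{ and }1\le q\le2.\label{eq:q}
\end{align}
\end{theorem}

\begin{proof}
Take $Q$, $S$, and $\Lambda$ from Lemma~\ref{lem:normal}, and let $\Lambda_I$ be the principal submatrix of $\Lambda$ indexed by $I$. The normal form survives restriction: $P_I=Q_IS$ and $C_I=\Lambda_IQ_I$, and $Q_I$ is a contraction. The rows outside $I$ play no further role.

Let $H$ be the hat matrix of $L$, and put $N=X_I-L$. Define
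\begin{equation}\label{eq:defs}
Z=H_\perp Q_I,\qquad A=H_\perp P_I=ZS,\qquad B=H_\perp C_I,\qquad E=A+B.
\end{equation}
Because $H_\perp L=0$, we have $E=H_\perp X_I=H_\perp N$. In particular, $\fro{E}\le\fro{N}$.

\emph{Least squares.} Set $W=H_\perp\Lambda_IHQ_I$, so that $B-W=H_\perp\Lambda_IZ$. For each orthoprojector $\Pi$ that commutes with $S$,
\begin{equation}\label{eq:acute}
\ip{A\Pi,(B-W)\Pi}=\trace\bigl(S\Pi\cdot Z^*\Lambda_IZ\bigr)\ge0,
\end{equation}
since both factors are positive semidefinite. Next, $\lambda_i=\norm{c_i}_2/\gamma$ gives
\[
\fro{\Lambda_IH}^2=\sum\nolimits_{i\in I}\lambda_i^2H_{ii}\le\kappa^2\fro{C_I}^2.
\]
Both $W$ and $HC_I=H\Lambda_IQ_I$ are obtained from $\Lambda_IH$, or its transpose, by multiplying with contractions. Thus
\begin{equation}\label{eq:small}
\fro{W}\le\kappa\fro{C_I}\qquad\text{and}\qquad\fro{HC_I}\le\kappa\fro{C_I}.
\end{equation}
Apply~\eqref{eq:acute} with $\Pi=\Id$, complete the square, and use~\eqref{eq:small}:
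\begin{align*}
\fro{E}^2&\ge\fro{A}^2+2\ip{A,W}+\fro{B}^2\ge\fro{B}^2-\fro{W}^2\\
&=\fro{C_I}^2-\fro{HC_I}^2-\fro{W}^2\ge(1-2\kappa^2)\fro{C_I}^2.
\end{align*}
This proves~\eqref{eq:two}.

\emph{Other exponents.} Each row of $H$ has norm at most $\sqrt h=\kappa\gamma$, and so does each row of $HQ_I$. Hence $\norm{z_i-q_i}_2\le\kappa\gamma$ for $i\in I$, which implies
\[
\ip{c_i,z_i}\ge(1-\kappa)\gamma\norm{c_i}_2\qquad\text{and}\qquad\norm{z_i}_2\le(1+\kappa)\gamma.
\]
Put $\Delta=C_I-N$. By~\eqref{eq:defs}, we have $\Delta=H\Delta-ZS$. Take the inner product of row $i$ with $z_i$, and discard the term $-z_i^*Sz_i\le0$. With $t_i=\ip{[H\Delta]_i,z_i}$, we obtain
\begin{equation}\label{eq:row}
(1-\kappa)\norm{c_i}_2\le(1+\kappa)\norm{[N]_i}_2+t_i/\gamma\qquad\text{for each }i\in I.
\end{equation}
Since $\sum_it_i=\ip{H\Delta,Z}=0$, summing~\eqref{eq:row} proves~\eqref{eq:one}. For general $q$, take $\ell_q$ norms in~\eqref{eq:row} and apply Lemma~\ref{lem:hat}:
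\[
(1-\kappa)\rn{q}{C_I}\le(1+\kappa)\rn{q}{N}+\kappa\bigl(\rn{q}{C_I}+\rn{q}{N}\bigr).
\]
Rearranging gives~\eqref{eq:q}.
\end{proof}

The theorem applies to a small minority of the rows as well as to a majority. For example, suppose the data contain many overlapping clusters, each close to its own matrix of leverage at most $h$. A single LLD with $\gamma^2=2h/\eps$ has rank at most $2nh/\eps$. On every cluster, its squared error is within a factor $(1-\eps)^{-1}$ of the error of that cluster's own model.

\subsection{Limits on Every Decomposition}
One-dimensional data already show that little room is left.

\begin{proposition}\label{prop:lower}
Let $0<h<\gamma^2<1$ and $n\ge1/h$, and set $\ell=\lceil\gamma^{-2}\rceil-1$. Let $X$ be the $n\times1$ matrix with $\ell$ ones followed by zeros. Suppose that a matrix $P$ with $\lev(P)\le\gamma^2$ satisfies~\eqref{eq:goal}. Then
\[
K^2\ge\frac{1}{1-h/\gamma^2+h}\quad\text{if }q=2,
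\qquad\text{and}\qquad
K\ge\sqrt h\,(n-\ell)^{1/2-1/q}\quad\text{if }q>2.
\]
\end{proposition}

\begin{proof}
Apply~\eqref{eq:goal} to the zero rows with $L=0$. We find that $P$ is supported on the first $\ell$ rows. A nonzero vector with this support has leverage at least $1/\ell>\gamma^2$, so $P=0$.

Let $u$ be the nonnegative unit vector whose first $\ell$ entries equal $\sqrt h$ and whose other entries are equal to each other. Since $n\ge1/h$, it has leverage $h$. Now let $I$ contain every row. For $q=2$, the choice $L=uu^*X$ gives $\ell\le K^2\ell(1-\ell h)$, and $\ell\ge\gamma^{-2}-1$. For $q>2$, the choice $L=u/\sqrt h$ gives $1\le Kh^{-1/2}(n-\ell)^{1/q-1/2}$.
\end{proof}

In this example, the nearest low-leverage matrix in Frobenius norm is nonzero. It therefore violates~\eqref{eq:goal} for every $K$.

\subsection{The Need for a Margin}
The bound~\eqref{eq:one} holds for every $\kappa<1$, while the other two require $\kappa$ to stay away from one. Some restriction of this kind is necessary, even when there are no outliers.

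\begin{theorem}\label{thm:margin}
For each $q\in(1,2]$, there are constants $\kappa<1$ and $\gamma,a,c>0$ with the following property. For infinitely many $n$, there are matrices $X\neq L$ with $n$ rows such that $\lev(L)\le\kappa^2\gamma^2$, the program~\eqref{eq:lld} has a unique solution $(P,C)$, and
\[
\rn{q}{X-P}\ge c\,n^a\,\rn{q}{X-L}.
\]
When $q=2$, we may take $\kappa^2=0.99$ and $a=1/60$.
\end{theorem}

The proof, in the Appendix, links copies of a $3\times3$ matrix across many scales. A perturbation at the smallest scale is amplified each time it passes to the next one.

\subsection{The Dominant Components}
The robust components of~\cite{MT} are the leading right singular vectors of $P$. The next result shows that each outlier uses up at most a fraction $\gamma^2$ of one component.

\begin{theorem}\label{thm:pca}
In the setting of Theorem~\ref{thm:main}, assume that $\kappa^2<1/2$. Let $r=\rank(L)$ and $k=n-|I|$. Choose an integer $T$ for which $\theta=[r+k\gamma^2-T]_+<1$. Let $\Pi$ be the orthoprojector onto the first $T$ right singular vectors of $P$, or onto its row space if $\rank(P)\le T$. Then
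\[
\fro{X_I\Pi_\perp}\le\frac{1}{\sqrt{1-\theta}}\Bigl(1+\frac{2\kappa}{\sqrt{1-2\kappa^2}}\Bigr)\fro{X_I-L}.
\]
\end{theorem}

\begin{proof}
We keep the notation from the proofs of Lemma~\ref{lem:normal} and Theorem~\ref{thm:main}. We first claim that
\begin{equation}\label{eq:tail}
\fro{HP_I\Pi_\perp}^2\le\fro{A\Pi}^2+\frac{\theta}{1-\theta}\fro{A}^2.
\end{equation}
The left side vanishes when $\rank(P)\le T$, so assume otherwise. Put $\sigma=\sigma_{T+1}$ and $\alpha_a=\norm{Zv_a}_2^2$. Since $Qv_a$ is a unit vector,
\[
1-\alpha_a=\norm{HQ_Iv_a}_2^2+\sum\nolimits_{i\notin I}\ip{q_i,v_a}^2.
\]
Summing over $a$ gives $\sum_a(1-\alpha_a)\le r+k\gamma^2\le T+\theta$. Because $Av_a=\sigma_aZv_a$, we deduce that
\begin{gather*}
\fro{HP_I\Pi_\perp}^2\le\sigma^2\sum_{a>T}(1-\alpha_a)
\le\sigma^2\Bigl(\theta+\sum_{a\le T}\alpha_a\Bigr)\le\theta\sigma^2+\fro{A\Pi}^2,\\
\fro{A}^2\ge\sigma^2\sum_{a\le T+1}\alpha_a\ge(1-\theta)\sigma^2.
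\end{gather*}
Together, these inequalities prove~\eqref{eq:tail}.

Set $\xi=\kappa\fro{C_I}$. Since $E-W=A+(B-W)$, relations~\eqref{eq:acute} and~\eqref{eq:small} give
\[
\fro{A\Pi}\le\fro{(E-W)\Pi}\le\fro{E\Pi}+\xi,
\]
and likewise $\fro{A}\le\fro{E}+\xi$. Now write
\[
X_I\Pi_\perp=E\Pi_\perp+HP_I\Pi_\perp+HC_I\Pi_\perp.
\]
The last term has norm at most $\xi$. The first two terms are orthogonal, and~\eqref{eq:tail} bounds the squared norm of their sum by
\[
\fro{E\Pi_\perp}^2+(\fro{E\Pi}+\xi)^2+\frac{\theta}{1-\theta}(\fro{E}+\xi)^2\le\frac{(\fro{E}+\xi)^2}{1-\theta}.
\]
Thus $\fro{X_I\Pi_\perp}\le(\fro{N}+2\xi)/\sqrt{1-\theta}$. Use~\eqref{eq:two} to bound $\xi$.
\end{proof}

The choice $T=r+e$ and $\gamma^2=e/k$ gives~\eqref{eq:intropca}. When outliers are scarce, no extra components are needed. If $kh\le1/8$, then $T=r$ and $\gamma^2=1/(2k)$ give the constant $2+\sqrt2$.

The number of extra components is of the right order. Suppose that $1/h$ is an integer, $r\ge1$, and $n-k\ge r/h$. Form $X$ from $r+\lfloor kh\rfloor$ coordinate vectors, each repeated $1/h$ times, and pad it with zero rows. Any $r$ of these groups, along with enough zero rows, make a subpopulation of size $n-k$ that has rank $r$ and leverage $h$. A subspace with finite relative error on all of these subpopulations must have dimension at least $r+\lfloor kh\rfloor$.

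\section{The Balanced Decomposition}\label{sec:bal}

Suppose that all rows of $C$ have the same positive length, so that $\Lambda=\lambda\Id$ in Lemma~\ref{lem:normal}. Then the matrix $W$ in the proof of Theorem~\ref{thm:main} vanishes, and the factor two in~\eqref{eq:two} disappears. In this balanced case, the residual has two properties. It is a contraction of the data,
\[
C=XM^{1/2}\qquad\text{with}\qquad M=\lambda^2(S+\lambda\Id)^{-2}\preccurlyeq\Id,
\]
and its rows are spread out, in the sense that $\gamma^2CC^*\preccurlyeq\Diag(CC^*)$. Neither property is affected when we rescale the observations, and both are convex constraints on $M$. We impose them directly.

\subsection{The Algorithm}\mbox{}

\medskip
\begin{center}
\framebox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1: Balanced Decomposition}\\
\textsc{Input:} An $n\times p$ matrix $X$ and an integer $d\ge0$.\\
\textsc{Output:} A subspace $U\subseteq\R^p$.
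\begin{enumerate}
\item Set $\gamma^2=(d+1)/n$, and find a symmetric matrix $M$ that solves
\begin{equation}\label{eq:bal}
\begin{array}{ll}
\text{maximize}&\trace M\\
\text{subject to}&0\preccurlyeq M\preccurlyeq\Id,\quad \gamma^2XMX^*\preccurlyeq\Diag(XMX^*).
\end{array}
\end{equation}
\item Return $U=\range(\Id-M)$.
\end{enumerate}
\end{minipage}}
\end{center}
\medskip

The feasible set is compact and contains zero, so a solution exists. The associated splitting is $X=X(\Id-M^{1/2})+XM^{1/2}$. Its first term has low rank, but it need not have low leverage.

\begin{theorem}\label{thm:bal}
The output $U$ of Algorithm~1 has dimension at most $d$, and it has the following properties.
\begin{enumerate}[(a)]
\item For every subspace $V$, there are numbers $\tau_i\in[0,1]$ such that
\[
\sum\nolimits_i\tau_i\le\frac{n}{d+1}\dim V
\qquad\text{and}\qquad
(1-\tau_i)\dist^2(x_i,U)\le\dist^2(x_i,V)\quad\text{for all }i.
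\]
\item Let $\Pi$ be the orthoprojector onto $U$, and suppose that $\kappa^2=nh/(d+1)<1$. For every subpopulation $I$, every $L$ with $\lev(L)\le h$, and every $q\in[1,2]$,
\[
\fro{X_I\Pi_\perp}^2\le\frac{1}{1-\kappa^2}\fro{X_I-L}^2
\qquad\text{and}\qquad
\rn{q}{X_I\Pi_\perp}\le\frac{1+\kappa}{1-\kappa}\rn{q}{X_I-L}.
\]
\end{enumerate}
\end{theorem}

\subsection{Analysis of the Algorithm}
The dimension bound depends on a version of the radial isotropy theorem of Barthe and Forster~\cite{Barthe,Forster}. We include a short proof based on the objective function of Tyler's estimator~\cite{Tyler}.

\begin{lemma}\label{lem:forster}
Let $A$ be an $n\times m$ matrix with $m\ge n\gamma^2$. There is a matrix $B\succcurlyeq0$ with $\norm{B}=1$ and $\gamma^2ABA^*\preccurlyeq\Diag(ABA^*)$.
\end{lemma}

\begin{proof}
Fix $\eps>0$. The function
\[
f(B)=\gamma^2\sum\nolimits_i\log(a_i^*Ba_i+\eps)-\log\det B
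\]
attains its minimum on $\{0\prec B\preccurlyeq\Id\}$, because it tends to infinity as $B$ becomes singular. Let $B$ be a minimizer, and put $D=\Diag(ABA^*)+\eps\Id$. We may decrease $B$ slightly in any positive-semidefinite direction, so
\[
\nabla f(B)=\gamma^2A^*D^{-1}A-B^{-1}\preccurlyeq0.
\]
Equivalently, $\gamma D^{-1/2}AB^{1/2}$ is a contraction, that is, $\gamma^2ABA^*\preccurlyeq D$.

If $\norm{B}<1$, the gradient vanishes. Pairing it with $B$ gives
\[
m=\gamma^2\sum\nolimits_i\frac{a_i^*Ba_i}{a_i^*Ba_i+\eps}<n\gamma^2,
\]
contrary to hypothesis. Hence $\norm{B}=1$. Take a limit point of these minimizers as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Suppose that $\dim U\ge d+1=n\gamma^2$. Let the columns of $F$ be an orthonormal basis of $U$, and apply Lemma~\ref{lem:forster} to $A=XF$. Since $\Id-M$ is positive definite on $U$, the matrix $M+tFBF^*$ is feasible for small $t>0$. It has a larger trace than $M$, which is impossible. Thus $\dim U\le d$.

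Put $Y=XM^{1/2}$. The matrix $M$ acts as the identity on $U^\perp$, so $M\succcurlyeq\Pi_\perp$ and
\begin{equation}\label{eq:dist}
\dist(x_i,U)\le\norm{y_i}_2.
\end{equation}
Define $Q$ by $q_i=\gamma y_i/\norm{y_i}_2$, with $q_i=0$ when $y_i=0$. The last constraint in~\eqref{eq:bal} says that $Q$ is a contraction.

For (a), let $\Gamma$ be the orthoprojector onto $M^{1/2}V$, and set $\tau_i=\norm{\Gamma q_i}_2^2/\gamma^2$. Then $\sum_i\tau_i=\fro{Q\Gamma}^2/\gamma^2\le\gamma^{-2}\dim V$. Since $M^{1/2}$ is a contraction,
\[
\dist^2(x_i,V)\ge\dist^2(y_i,M^{1/2}V)=(1-\tau_i)\norm{y_i}_2^2.
\]
Combine this inequality with~\eqref{eq:dist}.

For (b), let $H$ be the hat matrix of $L$. Write $Y_I=\Delta+N'$, where $\Delta=LM^{1/2}$ and $N'=(X_I-L)M^{1/2}$. Note that $H\Delta=\Delta$, and that each row of $N'$ is no longer than the corresponding row of $X_I-L$. As in~\eqref{eq:small}, we have $\fro{HY_I}\le\kappa\fro{Y_I}$. Therefore
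\[
(1-\kappa^2)\fro{Y_I}^2\le\fro{H_\perp Y_I}^2=\fro{H_\perp N'}^2\le\fro{X_I-L}^2.
\]
For general $q$, observe that $\gamma\norm{y_i}_2=\ip{y_i,q_i}\le\gamma\norm{[N']_i}_2+\ip{[H\Delta]_i,q_i}$. Lemma~\ref{lem:hat}, with $Z=Q_I$, yields
\[
\rn{q}{Y_I}\le\rn{q}{N'}+\kappa\bigl(\rn{q}{Y_I}+\rn{q}{N'}\bigr).
\]
Both claims now follow from~\eqref{eq:dist}.
\end{proof}

\subsection{The Choice of $d$}\label{sec:d}
Choose $\eps,\delta\in(0,1)$ and $d+1\ge r/(\eps\delta)$. By Markov's inequality, each subspace $V$ of dimension $r$ satisfies
\begin{equation}\label{eq:most}
(1-\eps)\dist^2(x_i,U)\le\dist^2(x_i,V)\qquad\text{for all but $\delta n$ indices $i$.}
\end{equation}
Because this comparison is pointwise, one subspace serves for every trimmed power loss and every trimming level.

The quantity $n/(d+1)$ cannot be improved. Let $X$ consist of $d+1$ coordinate vectors, each repeated $n/(d+1)$ times. Any subspace $U$ of dimension $d$ omits one of these vectors. When $V$ is the span of that vector, the left side of~\eqref{eq:intropoint} is at least $n/(d+1)$. The omitted group has leverage $(d+1)/n$, so no method extends part (b) to $\kappa=1$.

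\section{Previous Work}\label{sec:prev}

The survey~\cite{LM} covers robust subspace recovery in general. We restrict attention to the closest results and to the sources of the ideas used above.

\subsection{Guarantees for the LLD}
The leverage bound and the duality argument behind Lemma~\ref{lem:normal} come from McCoy and Tropp~\cite{MT}. They do not bound the approximation error.

Xu, Caramanis, and Sanghavi~\cite{XCS} prove exact recovery from noiseless inliers. For noisy data, they relax the constraint in~\eqref{eq:lld} to $\fro{X-P-C}\le\eta$, where $\eta$ bounds the noise. They obtain an error of order $\sqrt n\,\eta$ when $kh\le9/1024$. A solution of their program is an LLD of the matrix $P+C$, so~\eqref{eq:two} applies to it and bounds the inlier error $\fro{P_I-L}$ by a constant multiple of $\eta$ when $\gamma^2\ge4h$. This bound has no factor $\sqrt n$ and no restriction on $k$.

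Inequalities of the form~\eqref{eq:goal} are known in compressed sensing as instance optimality~\cite{CDD}. The bound~\eqref{eq:one} is the analogue of the familiar $\ell_1$ estimate in that subject.

\subsection{Other methods for noisy data}
Cherapanamjeri, Jain, and Netrapalli~\cite{CJN} analyze a fast thresholding algorithm in a slightly different model, where the outliers overwrite clean observations. When $kh\le1/128$, they bound the residual of the low-rank matrix by $60\sqrt r$ times the Frobenius norm of the noise. Theorem~\ref{thm:pca} has no factor $\sqrt r$, and its constant tends to one as components are added.

Bhaskara and Kumar~\cite{BK} make no leverage assumption. Their randomized algorithm matches the best rank-$r$ fit with $k$ outliers up to a factor $1+\eps$. It discards $(1+\delta)k$ points and uses $O(r\eps^{-6}(\log(n/k)+1/\delta))$ dimensions. By~\eqref{eq:most}, Algorithm~1 meets the same error bound with $O(rn/(\eps\delta k))$ dimensions once we discard the farthest points. When $k$ is a constant fraction of $n$, this improves $\eps^{-6}$ to $\eps^{-1}$. Their bound is better when $k/n$ is very small, and their subspace is spanned by observations.

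\subsection{Leverage reduction and rescaling}
Dunagan and Vempala~\cite{DV} reduce leverage by deleting rows, and Cohen et al.~\cite{CLMMPS} do so by reweighting them. Both papers bound the number of affected rows, whereas we bound the distance that the rows move.

Hardt and Moitra~\cite{HM} connected radial isotropy with the detection of subspaces that contain more than their share of the data. See~\cite{LZ} for a recent sharp analysis of Tyler's estimator in that setting. Theorem~\ref{thm:bal}(a) can be read as a metric counterpart that applies when no observation lies exactly in the subspace. Its form resembles proportional fairness in clustering~\cite{CFLM}, and the program~\eqref{eq:bal} resembles minimum-trace factor analysis~\cite{SCPW}.

\subsection{What remains open}
We have not found the exact ratio $h/\gamma^2$ at which the LLD loses its dimension-free least-squares guarantee. It lies between $1/2$ and $0.99$. We also do not know whether some other low-leverage matrix always attains the constant $(1-h/\gamma^2)^{-1}$ in~\eqref{eq:introls}. Finally, our theorems concern exact optimizers, and we have not studied the effect of solving~\eqref{eq:lld} or~\eqref{eq:bal} inexactly.

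\appendix

\section{Proof of Theorem~\ref{thm:margin}}

We build a small matrix in normal form, take a direct sum of scaled copies, and then mix the rows so that the dual variable has the correct row norms.

\subsection*{The building block}
Let $1/t$ be a power of two, with $t\le1$, and set $\rho=6/t$ and $b=32/t$. Since $q>1$, we can fix $t$ so that $b<\rho^q$. When $q=2$, we take $t=1$. Define
\[
w=(4,8,\sqrt t)^*,\qquad \nu=(4,3,\sqrt t)^*,\qquad \Lambda_0=\diag(0,1,\rho).
\]
Let $G$ and $H$ be the orthoprojectors onto $w^\perp$ and $\nu^\perp$. The vector $y=G\Lambda_0\nu$ satisfies
\[
\nu^*y=15-\frac{30(40+t)}{80+t}=-\frac{15t}{80+t}<0.
\]
Therefore $S_0=-yy^*/(\nu^*y)$ is positive semidefinite, and $GS_0=S_0$. Set $X_0=S_0+\Lambda_0G$. Then $\nu^*X_0=-y^*+y^*=0$, so $HX_0=X_0$.

Define
\[
\kappa^2=\frac{H_{22}+bH_{33}}{G_{22}+bG_{33}}=\frac{b+1-41/(25+t)}{b+1-96/(80+t)}.
\]
This number lies in $(1/2,1)$, and it is smaller than $0.99$ when $t=1$. Since $H_{22}>G_{22}$, we also have $H_{33}\le\kappa^2G_{33}$.

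\subsection*{Linking the scales}
Fix $J\ge1$. For $j=0,\dots,J$, take $b^{J-j}$ copies of $\rho^jX_0$, and call them the blocks of \emph{scale} $j$. The direct sum of all the blocks has the form
\[
\widehat X=\widehat G\widehat S+\widehat\Lambda\widehat G,
\]
where $\widehat G$, $\widehat S$, and $\widehat\Lambda$ are the direct sums of the matrices $G$, $\rho^jS_0$, and $\rho^j\Lambda_0$. Obtain $\widehat L$ from $\widehat X$ by zeroing the blocks of scale $0$. Let $\widehat H$ equal zero on those blocks and $H$ on the others. Then $\widehat H\widehat L=\widehat L$.

For $0\le j\le J+1$, let \emph{level} $j$ be the set of coordinates on which $\widehat\Lambda$ equals $\rho^j$. It consists of the second coordinates of the blocks of scale $j$ and the third coordinates of the blocks of scale $j-1$. Thus it has at most $2b^{J-j+1}$ elements. A level meets each block at most once, so the restrictions of $\widehat G$ and $\widehat H$ to a level are diagonal. Denote their traces by $g_j$ and $h_j$. We have $h_0=0$ and $g_0=b^JG_{22}$, while $h_{J+1}=H_{33}$ and $g_{J+1}=G_{33}$. For $1\le j\le J$,
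\[
g_j=b^{J-j}(G_{22}+bG_{33})\qquad\text{and}\qquad h_j\le b^{J-j}(H_{22}+bH_{33}).
\]
Consequently, $h_j\le\kappa^2g_j$ at every level.

\subsection*{Mixing the rows}
Set $D=2b(80+t)/t$, which is an integer, and let $\gamma^2=1/D$. Since $G_{22}=(16+t)/(80+t)$ and $G_{33}=80/(80+t)$, the number $n_j=Dg_j$ is a positive integer multiple of $2b^{J-j+1}$. The latter is a power of two. By stacking Hadamard matrices of this order and selecting columns, we obtain a matrix $F_j$ with $n_j$ rows and one column for each coordinate of level $j$. After normalization, its columns are orthonormal and its entries are $\pm n_j^{-1/2}$.

To the first coordinate of each block, we assign a separate column of $2D$ entries equal to $(2D)^{-1/2}$. We call the corresponding rows \emph{slack}. Let $F$ be the direct sum of these columns and the matrices $F_j$. Then $F$ is an isometry, and $F\widehat\Lambda=\Lambda F$, where the diagonal matrix $\Lambda$ equals $\rho^j$ on the rows of $F_j$ and zero on the slack rows. Define
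\[
X=F\widehat X,\qquad L=F\widehat L,\qquad Q=F\widehat G.
\]
Then $X=Q\widehat S+\Lambda Q$. The matrix $Q$ is a contraction and an isometry on the range of $\widehat S$. Its squared row norms equal $g_j/n_j=\gamma^2$ on the rows of $F_j$, and they are at most $\gamma^2/2$ on the slack rows. By Lemma~\ref{lem:normal}, the pair $(P,C)=(Q\widehat S,\Lambda Q)$ solves~\eqref{eq:lld}.

The column space of $L$ lies in the range of the orthoprojector $F\widehat HF^*$. The diagonal entries of this projector equal $h_j/n_j\le\kappa^2\gamma^2$ on the rows of $F_j$, and they are at most $\gamma^2/2$ on the slack rows. Hence $\lev(L)\le\kappa^2\gamma^2$.

\subsection*{Uniqueness}
By Lemma~\ref{lem:normal}, any other optimal pair has the form $(QS',\Lambda'Q)$ with the same $Q$. The diagonal matrix $\Omega=\Lambda-\Lambda'$ vanishes on the slack rows, and $\Omega QQ^*=Q(S'-\widehat S)Q^*$ is symmetric. It follows that $\Omega_{ii}=\Omega_{ll}$ whenever $\ip{q_i,q_l}\neq0$.

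Let $i$ be a row of $F_j$. Choose a block that meets level $j$, and let $l$ be one of its slack rows. Then $\ip{q_i,q_l}$ is a nonzero multiple of $G_{21}$ or $G_{31}$, and neither entry is zero. Thus $\Omega=0$, and the optimal pair is unique.

\subsection*{Comparing the errors}
The number $n$ of rows is of order $b^J$, with constants that depend only on $t$. The rows of $C$ at level $J+1$ have norm $\gamma\rho^{J+1}$, so $\rn{q}{C}\ge\gamma\rho^{J+1}$. On the other hand, $\fro{X-L}^2=b^J\fro{X_0}^2>0$, and H\"older's inequality gives
\[
\rn{q}{X-L}\le n^{1/q-1/2}\fro{X-L}=O(b^{J/q}).
\]
The ratio of the two errors is therefore at least $c\,n^a$, where $a=\log_b\rho-1/q>0$. For $q=2$ and $t=1$, we have $a=\log_{32}6-1/2>1/60$. \qed

\begin{thebibliography}{99}

\bibitem{Barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134:335--361, 1998.

\bibitem{BK} A.~Bhaskara and S.~Kumar. Low rank approximation in the presence of outliers. In \emph{Proc. APPROX/RANDOM}, 2018. arXiv:1804.10696.

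\bibitem{CFLM} X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{Proc. ICML}, 2019.

\bibitem{CJN} Y.~Cherapanamjeri, P.~Jain, and P.~Netrapalli. Thresholding based efficient outlier robust PCA. arXiv:1702.05571, 2017.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.}, 22:211--231, 2009.

\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.

\bibitem{DV} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 68:335--373, 2004.

\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{HM} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{Proc. COLT}, 2013.

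\bibitem{LM} G.~Lerman and T.~Maunu. An overview of robust subspace recovery. \emph{Proc. IEEE}, 106:1380--1410, 2018.

\bibitem{LZ} G.~Lerman and T.~Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

\bibitem{MT} M.~McCoy and J.~A. Tropp. Two proposals for robust PCA using semidefinite programming. \emph{Electron. J. Stat.}, 5:1123--1160, 2011. arXiv:1012.1086.

\bibitem{SCPW} J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.}, 33:1395--1416, 2012.

\bibitem{Tyler} D.~E. Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.}, 15:234--251, 1987.

\bibitem{XCS} H.~Xu, C.~Caramanis, and S.~Sanghavi. Robust PCA via outlier pursuit. \emph{IEEE Trans. Inform. Theory}, 58:3047--3064, 2012. arXiv:1010.4237.

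\end{thebibliography}

\end{document}
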